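# Reconfigurable Optical Networks with Multi-Hop Circuits: The Limits of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In online $b$-matching, an optical circuit between two racks takes one of the $b$ ports at each of its endpoints. Randomization improves the competitive ratio of this problem from $\Theta(b)$ to $\Theta(\log b)$. We ask whether this gain survives when a circuit takes capacity at every hop of its route.

It does not, even on a line. On a sufficiently long line with two distinct reconfiguration costs, every randomized algorithm has ratio at least $(1-\varepsilon)(b+1)/4$, while $O(b)$ is achievable deterministically. The same holds on a tree with costs proportional to the hop count. It also holds with uniform costs on a mesh with node capacities and straight routes. Our bounds remain asymptotically tight under resource augmentation.

The hard networks have size doubly exponential in $\mathrm{poly}(b/\varepsilon)$. Long routes are necessary: if routes have at most $D$ hops and routing a request costs no more than a reconfiguration, the ratio $O(\log b\cdot\log(bD))$ is achievable in every network.

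## 1 Introduction

Optical circuits let a datacenter connect heavily communicating racks directly, bypassing its fixed network. Circuits are scarce and changing them is expensive, so the operator must decide online which ones to keep. Bienkowski, Fuchssteiner and Schmid [1] showed that randomization helps exponentially with this decision. Their algorithm treats the $b$ ports of each rack as a cache and keeps a circuit as long as both endpoints cache it.

This works because a circuit competes for only two resources. When optical switches are chained into a line, a tree or a mesh, a circuit also holds capacity at the hops in between. One can still place a cache at each hop, but the analysis then counts every move of the optimum once per hop.

This paper asks whether a dependence on the route length is unavoidable. There are good reasons to expect otherwise. The deterministic ratio $O(b)$ and the fractional ratio $O(\log b)$ do not depend on the routes at all. Moreover, on a line the capacity constraints are totally unimodular, so every fractional state is a probability distribution over feasible states. We show that, nevertheless, randomization can lose its entire asymptotic advantage on a line.

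### 1.1 The model

**Input.** An optical fabric has a finite set of *resources*, which are its links unless we say otherwise. Each node pair $e$ has a fixed *route* $P_e$, a nonempty set of at most $D$ resources. It also has a reconfiguration cost $\alpha_e>0$ and a cost $\ell_e>0$ of routing over the fixed network. Requests to node pairs arrive one at a time.

**Output and objective.** An algorithm maintains an initially empty set $M$ of pairs, called *circuits*. Each resource may lie on the routes of at most $b$ circuits of $M$. The goal is to minimize the sum of routing and reconfiguration costs.

**Costs.** A request to $e$ is free if $e\in M$ and costs $\ell_e$ otherwise. After serving it, the algorithm may change $M$, paying $\alpha_f$ for each pair $f$ inserted or removed.

**Online algorithms.** A randomized algorithm is $c$-competitive if $\mathbf E[\mathrm{Alg}(I)]\le c\cdot\mathrm{Opt}(I)+\beta$ for every request sequence $I$ fixed in advance. The constant $\beta$ may depend on the network but not on $I$.

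**Resource augmentation.** As in [1], the offline optimum may have a smaller capacity $a$, where $1\le a\le b$. We call this the *$(b,a)$-circuit problem* and write
$$s=b-a+1,\qquad \gamma=1+\max_e \ell_e/\alpha_e .$$
The $(b,a)$-matching problem is the case where the racks are the leaves of a star and all $\alpha_e$ are equal.

### 1.2 Our contributions

Our main result (Theorem 3) is a lower bound of $\Omega(b/s)$ for randomized algorithms. For $a=b$ it is $(1-\varepsilon)(b+1)/4$. It holds with $\gamma\le2$ on each of the following fabrics, whose size is doubly exponential in $\mathrm{poly}(b/\varepsilon)$:

- a line where $\alpha_e$ takes two values;
- a tree of maximum degree three where $\alpha_e$ is the number of hops;
- a two-dimensional mesh with uniform $\alpha$ and capacities at the nodes, where every requested route is straight.

The bound needs no complexity assumption. The bound inherited from matching is only logarithmic in $b/s$.

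We complement this with two algorithms for arbitrary fabrics, both adapted from known paging techniques. A deterministic one is $O(\gamma b/s)$-competitive (Theorem 1), so the lower bound is asymptotically tight. A randomized one is $O(\gamma\log(1+b/s)\log(2bD))$-competitive (Theorem 2). Hence, for $a=b$ and constant $\gamma$, any $\Omega(b)$ lower bound needs routes of length $2^{\Omega(b/\log b)}$.

### 1.3 Organization

Section 2 presents the algorithms. Section 3 proves the lower bound and can be read independently. Section 4 discusses earlier work, including the sources of our techniques, and Section 5 lists open questions.

## 2 Algorithms and Analysis

### 2.1 Reduction to periods

We filter requests as in [1]. Let $k_e=\lceil\alpha_e/\ell_e\rceil$ and call every $k_e$-th request to $e$ *special*. A *period* of $e$ starts once a special request to $e$ has been served. It ends once the next one has been served, or when the input ends.

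Our algorithms admit $e$ at the start of each period. They may *drop* it at any moment, possibly at once, and it then stays outside $M$ for the rest of the period. Let $\mathrm{Drop}$ be the sum of $\alpha_e$ over all drops.

An *offline event* for $e$ occurs when $\mathrm{Opt}$ removes $e$, or serves a special request to $e$ without a circuit. Its weight is $\alpha_e$.

**Lemma 1.** *Such an algorithm pays at most $3\gamma\cdot\mathrm{Drop}+2\gamma\sum_e\alpha_e$. The total weight of offline events is at most $2\cdot\mathrm{Opt}$.*

*Proof.* Charge to each period its routing cost, its removal, and the insertion that starts the next period. A period without a drop costs nothing. Any other costs at most $k_e\ell_e+2\alpha_e\le3\gamma\alpha_e$. The requests before the first period of $e$ and its first insertion cost at most $2\gamma\alpha_e$.

The removals of $\mathrm{Opt}$ have total weight at most $\mathrm{Opt}$. If $\mathrm{Opt}$ misses a special request to $e$, consider the $k_e$ requests to $e$ ending with it. Either $\mathrm{Opt}$ misses all of them or it removes $e$ between two of them. In both cases it pays at least $\alpha_e$, and these charges are disjoint. ∎

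Both algorithms keep values $x_e\in[0,1]$, initially $1$. A special request resets $x_e$ to $0$, and otherwise the values only grow. Let $C$ be their total increase, where an increase of $x_e$ is weighted by $\alpha_e$.

Let $M^*$ be the current state of $\mathrm{Opt}$. For a decreasing function $\psi$ with $\psi(1)=0$, we use the potential
$$\Phi=\sum_{e\notin M^*}\alpha_e\,\psi(x_e).$$
It starts at zero, stays nonnegative, and grows only at offline events. By Lemma 1, its total decrease is at most $2\psi(0)\cdot\mathrm{Opt}$.

### 2.2 Deterministic algorithm

**Theorem 1.** *On every fabric, the $(b,a)$-circuit problem has a deterministic $6\gamma(b+1)/s$-competitive algorithm.*

*Proof.* We use Young's greedy dual rule [6]. While some resource is used by $b+1$ pairs $f$ with $x_f<1$, raise each of these values at rate $1/\alpha_f$. Drop a pair when its value reaches $1$. Then $M$ is feasible and $\mathrm{Drop}\le C$.

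Take $\psi(x)=1-x$. During raising, $C$ grows at rate $b+1$. At least $s$ of the raised pairs are outside $M^*$, so $\Phi$ falls at rate at least $s$. Hence $C\le 2(b+1)\,\mathrm{Opt}/s$, and Lemma 1 applies. ∎

### 2.3 Randomized algorithm

We first apply the fractional rule of Bansal, Buchbinder and Naor [7] to all resources. Let $\eta=s/b$. While some resource $r$ has $\sum_{f:\,r\in P_f}(1-x_f)>b$, raise each $x_f<1$ with $r\in P_f$ at rate $(x_f+\eta)/\alpha_f$.

**Lemma 2.** *For this process, $C\le6\ln(1+b/s)\cdot\mathrm{Opt}$.*

*Proof.* Take $\psi(x)=\ln\frac{1+\eta}{x+\eta}$. Suppose that $b+q$ values are being raised. Then $q\ge1$ and their sum is below $q$. So $C$ grows at rate at most
$$q+\eta(b+q)\le 2q+s\le3(q+s-1).$$
Meanwhile $\Phi$ falls at rate at least $b+q-a=q+s-1$. Finally, $\psi(0)=\ln(1+b/s)$. ∎

By the accounting of Lemma 1, keeping a $1-x_e$ fraction of each circuit $e$ is an $O(\gamma\log(1+b/s))$-competitive fractional algorithm. We now round it.

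**Theorem 2.** *On every fabric, the $(b,a)$-circuit problem has a randomized $O(\gamma\log(1+b/s)\log(2bD))$-competitive algorithm.*

**Algorithm definition.** Let $\lambda=32\ln(32b^2D)$ and $y_e=\lfloor 8bx_e\rfloor/(8b)$. For a set $B$ of pairs, write $y(B)=\sum_{e\in B}y_e$. Each period of $e$ draws an independent uniform threshold $\theta_e\in(0,1]$. Call $e$ *marked* if $\theta_e\le\lambda y_e$, and *active* if $0<y_e<1/\lambda$.

Fix an order of the pairs by nonincreasing $\alpha_e$. For an active pair $f$ and a resource $r\in P_f$, let $B_{r,f}$ consist of the active pairs using $r$, up to and including $f$. Call $(r,f)$ *bad* if $y(B_{r,f})\ge1/4$ and fewer than $2y(B_{r,f})$ members of $B_{r,f}$ are marked.

After each special request, the algorithm updates $x$. It then drops every pair $f$ that is marked or has a bad $(r,f)$.

*Proof of Theorem 2.*

**Feasibility.** Fix $r$ and let $S$ be the set of pairs using $r$ with $y_f<1/\lambda$. All other pairs using $r$ are outside $M$. Members of $S$ have $x_f\le1/2$, so $|S|\le2b$. Suppose that $q=|S|-b\ge1$. The values $x_f$ over $S$ sum to at least $q$, so $y(S)\ge q-1/4$.

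Let $f$ be the last active pair using $r$ for which $(r,f)$ is not bad, and let $B=B_{r,f}$. If there is no such pair, let $B=\emptyset$. At least $2y(B)-1/2$ members of $B$ are marked. All active pairs of $S\setminus B$ are dropped, and there are at least $2y(S\setminus B)$ of them. So at least $2y(S)-1/2\ge2q-1\ge q$ members of $S$ are outside $M$.

**Cost.** The probability that $e$ is marked in a period is at most $\lambda$ times the final value of $x_e$ in that period. So marking contributes at most $\lambda C$ to $\mathbf E[\mathrm{Drop}]$.

The vector $y$ does not depend on the thresholds. At any fixed time, the number of marked members of $B_{r,f}$ is therefore a sum of independent indicators with mean $\lambda y(B_{r,f})$. By the Chernoff bound, $(r,f)$ is bad with probability at most $e^{-\lambda/32}$.

Say that a pair $g$ *changes* when $y_g$ increases, or when a period of $g$ ends with $y_g>0$. The changes, weighted by $\alpha_g$, total at most $16bC$.

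A pair $f$ can be dropped because of a bad $(r,f)$ only at a step where $f$ has just become active, or where the members, values or thresholds of $B_{r,f}$ have been altered. At such a step, some pair $g$ with $r\in P_g$ and $\alpha_g\ge\alpha_f$ changes. Each change accounts for at most $2bD$ combinations $(r,f)$. These drops thus have expected weight at most $32b^2De^{-\lambda/32}C=C$.

Hence $\mathbf E[\mathrm{Drop}]\le(\lambda+1)C$, and Lemmas 1 and 2 give the theorem. ∎

## 3 Lower Bound

Let
$$\rho=\max\Big\{1,\ \frac{2a-b+1}{4s}\Big\}.$$
Since $2a-b+1=b-2s+3$, we have $\rho\ge b/(6s)$.

**Theorem 3.** *Let $1\le a\le b$ and $0<\varepsilon<1$. For each type below, there is a fabric with at most $2^{2^{\mathrm{poly}(b/\varepsilon)}}$ nodes and all $\ell_e=1$ on which every randomized algorithm for the $(b,a)$-circuit problem has competitive ratio at least $(1-\varepsilon)\rho$.*

1. *A line where $\alpha_e\ge1$ takes two values.*
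2. *A tree of maximum degree three with $\alpha_e=|P_e|$.*
3. *A two-dimensional mesh whose resources are its nodes, with any given uniform cost $\alpha\ge1$, where every requested route is a horizontal or vertical segment.*

Picture the line horizontally and time vertically. Removing a circuit between two requests to it frees capacity in a rectangle, and overloaded points must be covered by such rectangles. We construct $N$ cheap covers, indexed by *labels*. Each leaves a small part of the line to be relieved by removing short circuits. Every solution that is not much more expensive also leaves such a part.

The optimum knows which labels will remain compatible over time, so it always relieves the same small part. An online algorithm is forced to move to new parts until it has paid for almost the whole line.

If $\rho=1$, request uniformly random pairs among $\lceil b/\varepsilon\rceil$ pairs sharing a resource. The online algorithm misses with probability at least $1-\varepsilon$, and the optimum pays at most $1$ per request. So assume $\rho>1$. It suffices to prove the bound $(1-7\varepsilon)\rho$ for $\varepsilon<1/7$.

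Set
$$m=a-s,\qquad k=\lceil m/2\rceil,\qquad g=m-k+1,\qquad p=s/k .$$
Then $\rho=(m+2)/(4s)$ and $m\ge4s-1$. Using $gk\ge m(m+2)/4$, we obtain
$$p\le\tfrac12,\qquad mp\ge s\ge1,\qquad \frac{g}{mp}\ge\rho. \tag{1}$$

### 3.1 Labels and boxes

Choose $N=\mathrm{poly}(b/\varepsilon)$ so that $t=\lceil k\sqrt{N/\varepsilon}\,\rceil$ satisfies $t/N\le\varepsilon/m$. Elements of $[N]$ are *labels*, and subsets of $[N]$ are *symbols*. Let $\mu$ be the distribution on symbols that includes each label independently with probability $p$. By (1), $\mu(\emptyset)\ge2^{-N}$.

The *deficit* of a tuple of $m$ symbols is the set of labels that lie in fewer than $s$ of them. The tuple is *thin* if its deficit has at most $t$ elements.

A *box* is a product $F_1\times\dots\times F_j$ of families of symbols, each containing $\emptyset$. Its *loss* is $\sum_i(1-\mu(F_i))$.

**Lemma 3.** *Every $m$-dimensional box with loss less than $(1-\varepsilon)g$ contains a thin tuple.*

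*Proof.* Fewer than $g$ families have measure below $\varepsilon$. So at least $k$ of them, say $F_1,\dots,F_k$, have measure at least $\varepsilon$.

For $j\le k$, let $d_j(Y)$ be the Hamming distance from a symbol $Y$ to $F_j$. Under $\mu$, this is a function of $N$ independent bits that changes by at most $1$ when one bit is flipped. By the Efron–Stein inequality, its variance is at most $N$. It vanishes with probability at least $\varepsilon$, so $\varepsilon(\mathbf E\,d_j)^2\le N$.

Put each label independently into a uniformly random choice of exactly $s$ of the sets $Y_1,\dots,Y_k$. Each $Y_j$ has distribution $\mu$. Hence some outcome satisfies $\sum_j d_j(Y_j)\le k\sqrt{N/\varepsilon}\le t$.

Replace each $Y_j$ by a nearest member of $F_j$, and put $\emptyset$ in the remaining coordinates. At most $t$ labels are affected, and every other label still lies in $s$ symbols. ∎

### 3.2 Covering by rectangles

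Let $\delta=\varepsilon/\big(m^2\,2^{m2^N+2N+1}\big)$ and $Q=\lceil2N/\delta^2\rceil$. Fix a $Q\times Q$ matrix $\sigma$ of symbols such that, for all $S,T\subseteq[Q]$ and every symbol $Y$,
$$\Big|\,\#\{(\xi,\theta)\in S\times T:\sigma(\xi,\theta)=Y\}-\mu(Y)|S||T|\,\Big|\le\delta Q^2. \tag{2}$$
Such a matrix exists. Indeed, for independent entries drawn from $\mu$, Hoeffding's inequality and a union bound give a failure probability of at most $2\cdot4^Q2^Ne^{-2\delta^2Q^2}<1$.

A *position* is a vector $x\in[Q]^m$, and a *time* is a vector $\tau\in[Q]^m$. Both are ordered lexicographically, but in opposite directions: the most significant digits are $x_1$ and $\tau_m$. A *cell* is a pair $(x,\tau)$.

A *rectangle of level $j\in[m]$* is the set of cells with given digits $x_1,\dots,x_j$ and $\tau_j,\dots,\tau_m$. It is the product of an interval of positions and an interval of times. Its symbol is $\sigma(x_j,\tau_j)$. Each level partitions the cells into $W=Q^{m+1}$ rectangles.

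Every cell thus carries a tuple of $m$ symbols, one per level. We speak of the deficit of a cell and of thin cells accordingly. A set $X$ of rectangles *protects* position $x$ if it covers every thin cell $(x,\tau)$.

**Lemma 4.**

1. *Each label belongs to the symbols of at most $(mp+\varepsilon)W$ rectangles.*
2. *If a set $X$ of rectangles with nonempty symbols protects a fraction $\varphi$ of the positions, then $|X|\ge\big((1-\varepsilon)g\varphi-\varepsilon\big)W$.*

*Proof.* By (2), a label appears in at most a $p+2^N\delta\le p+\varepsilon/m$ fraction of the entries of $\sigma$. This gives the first claim.

**Uncovered tuples.** For $0\le j\le m$, fix $x_1,\dots,x_j$ and $\tau_{j+1},\dots,\tau_m$. Each choice of $\tau_1,\dots,\tau_j$ then determines one rectangle on each of the levels $1,\dots,j$. Let $U_j$ be the set of $j$-tuples of their symbols, over the choices for which none of these rectangles is in $X$.

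Let $\lambda_j$ be the least loss of a box contained in $U_j$, and let $\lambda_j=m$ if there is no such box. The set $U_0$ consists of the empty tuple, so $\lambda_0=0$. Let $X_j$ be the level-$j$ part of $X$. We claim that, for uniformly random digits,
$$\mathbf E\,\lambda_j\le\mathbf E\,\lambda_{j-1}+|X_j|/W+\varepsilon/m. \tag{3}$$

**Proving (3).** Fix $x_1,\dots,x_{j-1}$ and $\tau_{j+1},\dots,\tau_m$. The set $U_{j-1}$ now depends on $\tau_j$ but not on $x_j$.

For each $\tau_j$, choose a box of least loss in $U_{j-1}$. Partition $[Q]$ into classes according to the chosen box, with one further class for the values of $\tau_j$ that have no box. There are at most $2^{m2^N}$ classes. Write $\lambda_T$ for the value of $\lambda_{j-1}$ on class $T$.

For a class $T$ and a digit $x_j$, each $\tau_j\in T$ determines a level-$j$ rectangle. Among these rectangles, let $n_Y$ count those with symbol $Y$, and let $c_T$ count those in $X$. Let $F$ be the set of symbols of those outside $X$. Put
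$$\Delta_T=\sum_Y\big|\,n_Y-\mu(Y)|T|\,\big|.$$
For each $Y$, apply (2) separately to the digits $x_j$ with positive and with negative deviation. This gives $\mathbf E_{x_j}\Delta_T\le2^{N+1}\delta Q$.

We show that
$$|T|\lambda_j\le|T|\lambda_T+c_T+m2^N\Delta_T. \tag{4}$$

- If $T$ has no box, then $\lambda_j\le m=\lambda_T$.
- If $\emptyset\notin F$, then $n_\emptyset=0$, since $X$ has no rectangle with an empty symbol. Thus $|T|\le2^N\Delta_T$, and (4) follows from $\lambda_j\le m$.
- Otherwise, the product of the box of $T$ with $F$ is a box contained in $U_j$. So $\lambda_j\le\lambda_T+1-\mu(F)$. Moreover,
$$|T|(1-\mu(F))\le\sum_{Y\notin F}n_Y+\Delta_T\le c_T+\Delta_T .$$

Sum (4) over the classes, divide by $Q$, and average over all digits. The error term is at most $2^{m2^N}\cdot m2^N\cdot2^{N+1}\delta=\varepsilon/m$. This proves (3).

**Summing over the levels.** By (3), $\mathbf E\,\lambda_m\le|X|/W+\varepsilon$. If $x$ is protected, then $U_m$ contains no thin tuple. In that case $\lambda_m\ge(1-\varepsilon)g$, by Lemma 3 and $m\ge g$. The second claim follows. ∎

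### 3.3 The network and the requests

Set
$$K=\binom Nt,\qquad R=K\lceil1/\varepsilon\rceil,\qquad h=\lceil K^2/\varepsilon^2\rceil,\qquad H=h^R,\qquad Z=WRH .$$
The *merge tree* is an auxiliary complete $h$-ary tree of height $R$. It has $H$ leaves.

**Sites.** A *bundle* is a triple $(x,u,A)$ of a position, a leaf of the merge tree, and a set of $t$ labels. Each bundle consists of $L=mQR/K$ *sites*. There are $Q^mHKL=mZ$ sites in total. We place them along the line in order of their positions.

**Circuits.** We use three kinds of circuits.

- For each $j\in[m]$ and each prefix $x_1,\dots,x_j$, one *trunk* crosses exactly the sites whose position has this prefix. Each rectangle thus corresponds to a trunk and a time interval.
- Each site has $s$ *local* circuits that cross no other site.
- Each site has $s$ *probes* that cross no other site.

Trunks and local circuits are called *permanent*. A site is crossed by $m+s=a$ permanent circuits, and by $a+s=b+1$ circuits in all.

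To obtain distinct node pairs, represent a site by a central node with $b+1$ nodes on either side. A circuit starts at its own node in the left part of its first site, and ends at its own node in the right part of its last site. The circuits using any given link or node then all cross a common site. So for these circuits, capacity needs to be checked only at the sites.

**Permutations.** The input consists of independent *phases*. In a phase, each non-root vertex $c$ of the merge tree receives an independent uniformly random permutation $\pi_c$ of $[N]$. It translates the labels of the parent of $c$ into those of $c$. For a leaf $u$ below a vertex $w$, let $\pi_{w,u}$ be the composition of these translations along the path from $w$ down to $u$.

**Pins.** A phase is a sequence of *pins*. A pin names a set of circuits that must be in $M$ simultaneously. Section 3.5 enforces pins by repeated requests.

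A phase begins and ends by pinning all permanent circuits. In between there are rounds $r=1,\dots,R$. Round $r$ performs $h^r$ *runs* at each vertex $w$ of height $r$, so each round has $H$ runs.

A run at $w$ goes through the times $\tau$ in order. At each time it does the following.

1. For every position $x$, every $t$-set $A$ containing the deficit of $(x,\tau)$, and every leaf $u$ below $w$, it *tests* the sites of bundle $(x,u,\pi_{w,u}(A))$ one by one. A test pins the probes of the site, together with those trunks through the site whose current rectangle has symbol $\emptyset$.
2. It pins the trunks whose current rectangle ends at time $\tau$.

### 3.4 Offline and online costs

Let $G=\lceil smRHQ^m/\varepsilon\rceil$.

**Lemma 5.** *An offline algorithm with capacity $a$ can satisfy all pins of a phase with at most $(1+2\varepsilon)mpZ$ removals of permanent circuits and at most $\varepsilon GZ$ insertions of probes. It starts and ends the phase holding exactly the permanent circuits.*

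*Proof.* Give the root an arbitrary label. For each child $c$ of a vertex $w$, set $i_c=\pi_c(i_w)$. The algorithm acts as follows.

- Between the first and the last pin, it keeps out the local circuits of all bundles $(x,u,A)$ with $i_u\in A$.
- In a run at $w$, it keeps out a trunk during each of its rectangles whose symbol contains $i_w$. It reinserts the trunk for the pin that ends the rectangle.
- It inserts the probes of a site just before a test and removes them just after.

Consider a test in bundle $(x,u,\pi_{w,u}(A))$ at time $\tau$. If $i_w\in A$, then $i_u\in\pi_{w,u}(A)$, so the $s$ local circuits are out. Otherwise $i_w$ is not in the deficit of $(x,\tau)$, so at least $s$ trunks through the site are out. In both cases the probes fit. Trunks with an empty current symbol are present, so all pins are satisfied.

By Lemma 4, there are at most $(mp+\varepsilon)Z$ trunk removals. There are $s(t/N)mZ\le s\varepsilon Z$ removals of local circuits. By (1), the sum is at most $(1+2\varepsilon)mpZ$.

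Each of the $RHQ^m$ time steps tests each of the $mZ$ sites at most once. So there are at most $smRHQ^mZ\le\varepsilon GZ$ probe insertions. ∎

An *online response* assigns a set of circuits, its *state*, to each pin of a phase. The state must contain the pinned set, have at most $b$ circuits through each site, and depend only on the pins so far.

In a run, a rectangle with a nonempty symbol is *bought* if its trunk is absent from the state of some test during its time interval. A site becomes *open* once one of its local circuits is absent from the state of some test. A bundle is open if all its sites are.

The *charge* of the response is the number of rectangles bought over all runs, plus the number of sites open at the end. It is at most $2mZ$.

**Lemma 6.** *Every online response has expected charge at least $(1-4\varepsilon)gZ$.*

*Proof.* Fix a position $x$. Call a vertex $w$ *exposed* if, in some run at $w$, the bought rectangles fail to protect $x$. Let $e_r$ be the fraction of exposed vertices of height $r$. Let $f_r$ be the fraction of the $HK$ bundles at $x$ that are open after round $r$, with $f_0=0$.

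**Exposure opens bundles.** If $w$ is exposed, then in one of its runs some thin cell $(x,\tau)$ lies in no bought rectangle. Choose a $t$-set $A$ containing its deficit.

For each leaf $u$ below $w$, every site of $(x,u,\pi_{w,u}(A))$ is tested at time $\tau$. The state of that test contains the probes. It also contains all $m$ trunks through the site, as each is either pinned or not bought. Only $b$ circuits fit, so a local circuit is absent. Hence all these $h^r$ bundles are open after the round, where $r$ is the height of $w$.

**The response cannot prepare for this.** Condition on the permutations $\pi_c$ for vertices $c$ of height less than $r-1$. They determine the first $r-1$ rounds.

For $w$ of height $r$, let $f_w$ be the fraction of bundles $(x,u,\cdot)$ with $u$ below $w$ that are open before round $r$. For a $t$-set $A$, let $o_w(A)$ be the fraction of leaves $u$ below $w$ for which $(x,u,\pi_{w,u}(A))$ is open before round $r$.

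The sets $\pi_c(A)$, over the $h$ children $c$ of $w$, are independent and uniform. So $o_w(A)$ is an average of $h$ independent variables in $[0,1]$. Its mean is $f_w$ and its variance is at most $1/h$. Summing the expected absolute deviations over the $K$ sets $A$ gives
$$\mathbf E\big[\max_A o_w(A)\big]\le f_w+K/\sqrt h\le f_w+\varepsilon .$$

The number of bundles at $x$ below $w$ that become open in round $r$ is at least
$$h^r\Big(\mathbf 1[w\text{ is exposed}]-\max_Ao_w(A)\Big).$$
Summing over the vertices $w$ of height $r$ and dividing by $H$, we get
$$K\cdot\mathbf E[f_r-f_{r-1}]\ge\mathbf E[e_r]-\mathbf E[f_{r-1}]-\varepsilon .$$
Now average over $r$, using $f_{r-1}\le f_R\le1$ and $K/R\le\varepsilon$:
$$\frac1R\sum_{r=1}^R\mathbf E[e_r]\le\mathbf E[f_R]+2\varepsilon. \tag{5}$$

**Adding the two parts of the charge.** Let $f$ be the average of $\mathbf E[f_R]$ over all positions. By (5), a uniformly random position is protected in a uniformly random run with probability at least $1-f-2\varepsilon$.

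We apply Lemma 4 to each of the $RH$ runs. The expected number of open sites is at least $fmZ$. So the expected charge is at least
$$\big((1-\varepsilon)g(1-f-2\varepsilon)-\varepsilon\big)Z+fmZ\ \ge\ (1-4\varepsilon)gZ,$$
where we used $m\ge g\ge1$. ∎

### 3.5 Competitive ratio

*Proof of Theorem 3.* We define the three fabrics, each with a scale $\Lambda$.

**Line.** Probes cost $1$, and all other pairs cost $\Lambda=G$.

**Tree.** Let $n$ be the number of nodes of the line and let $\Lambda=nG$. Extend one end of each permanent circuit along a private pendant path, so that its route has exactly $\Lambda$ links. Probes have at most $n$ links. Circuits have distinct endpoints, so all degrees are at most three.

**Mesh.** Use $G$ aligned rows, each with its own copy of the permanent circuits. Replace the probes of each site by $s$ vertical circuits through its central nodes in all $G$ rows. Further rows above and below hold their endpoints. A pin names all copies of its permanent circuits. Let $\Lambda=\alpha G$.

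Since $N=\mathrm{poly}(b/\varepsilon)$, the numbers $Q$ and $H$ are at most $2^{2^{\mathrm{poly}(b/\varepsilon)}}$. The sizes of all three fabrics satisfy the same bound.

**Enforcing pins.** We implement a pin by $\lceil4\Lambda mZ\rceil$ *passes*, each requesting every pinned circuit once.

The algorithm of Lemma 5, applied to all rows in the mesh, has no routing cost after its initial setup. In all three fabrics, its cost per phase is at most
$$2\Lambda(1+2\varepsilon)mpZ+2\varepsilon\Lambda Z\le2\Lambda(1+3\varepsilon)mpZ. \tag{6}$$

Fix a deterministic online algorithm and condition on the earlier phases. If it pays nothing during some pass of a pin, then $M$ is constant during that pass and contains the pinned set. Take $M$ in the first such pass as the state of the pin. If no pass is free, take the pinned set itself. This defines an online response, or one response per row in the mesh.

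We claim that the algorithm pays at least $2\Lambda$ times the charge, where in the mesh we average the charge over the rows.

- If some pin has no free pass, the algorithm pays at least $4\Lambda mZ$, which suffices.
- Otherwise all states are actual states of the algorithm. The trunk of a bought rectangle is pinned before and after its time interval, so it is removed and reinserted in between. Likewise, a local circuit of each open site is removed and reinserted between the first and the last pin. All these operations are distinct.

By Lemma 6, the expected online cost per phase is at least
$$2\Lambda(1-4\varepsilon)gZ. \tag{7}$$

**Comparing the costs.** Averaging over random bits extends (7) to randomized algorithms. As the number of phases grows, the setup cost and the additive constant $\beta$ become negligible. By (6), (7) and (1), the competitive ratio is at least
$$\frac{1-4\varepsilon}{1+3\varepsilon}\cdot\frac g{mp}\ge(1-7\varepsilon)\rho .\qquad∎$$

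Together with Theorem 1, this determines the ratio.

**Corollary 4.** *Consider the fabrics of any one of the three types in Theorem 3, with $\gamma\le2$ and of unrestricted size. The worst-case competitive ratio of the $(b,a)$-circuit problem is $\Theta(b/(b-a+1))$ for both deterministic and randomized algorithms.*

For $a=b$, it also follows that rounding the fractional algorithm of Section 2.3 online must lose a factor $\Omega(b/\log b)$ on these lines, although their feasible polytope is integral.

**Charging for hits.** We follow [2] in making a request served by a circuit free. The model of [1] charges $1$ for it, with $\ell_e\ge1$. Our upper bounds transfer by running the algorithms with $\ell_e-1$ in place of $\ell_e$, ignoring pairs with $\ell_e=1$. The lower bound transfers after multiplying all $\ell_e$ and $\alpha_e$ by a large factor, because phases have bounded length. Some scaling is needed there, since never building a circuit is $\max_e\ell_e$-competitive under that convention.

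## 4 Related Work

Online $b$-matching with reconfiguration costs was introduced by Bienkowski, Fuchssteiner, Marcinkowski and Schmid [2], who proved the deterministic ratio $\Theta(b)$ for bounded $\gamma$. The randomized and resource-augmented versions are from [1]. The variant without bypassing is the connection caching problem of Cohen, Kaplan and Zwick [3], extended to nonuniform costs by Albers [4]. In all these models a circuit uses two resources. Sadeh and Kaplan [5] additionally assign each circuit to one of $b$ switches and charge for reassignments. Their ratio must grow with the network even for constant $b$, whereas ours is always $O(\gamma b)$.

Section 2 builds on the weighted paging algorithms of Young [6] and of Bansal, Buchbinder and Naor [7]. Logarithmic oversampling is standard in online set cover [8]. Without bypassing, our problem is a special case of the non-linear paging problem of Doron-Arad and Naor [9], whose deterministic algorithm already gives ratio $b$ for $a=b$. Unconditional randomized lower bounds for online set cover were recently proved by Doron-Arad and Naor [10] and by Levin [11]. Those results concern general set systems. In our main construction, all variables must be intervals of one line.

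Our lower bound draws on three earlier ideas. Rectangles defined by digit prefixes in two coordinates were used by Pach and Tardos [12] to bound the size of $\varepsilon$-nets. Encoding a label by the biased random subsets that contain it is the long-code gadget for hypergraph vertex cover [13, 14]. Trees of random merges appear in the lower bounds of Sadeh and Kaplan [5] and of Lu [15]. An $\varepsilon$-net bound separates integral from fractional covers, which by itself says nothing about competitive ratios. Lemma 4 plants cheap integral solutions among the rectangles, and Lemma 6 shows that an online algorithm cannot exploit them.

## 5 Conclusion

The exponential advantage of randomization in online $b$-matching depends on circuits being short. It degrades at most logarithmically with the route length. It disappears on sufficiently long lines with two reconfiguration costs, on trees with per-hop costs, and on meshes with uniform costs and node capacities.

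Two questions remain open. First, we do not settle lines and trees with a single reconfiguration cost, because our construction needs probes that are either cheap or shared among many rows. Second, the dependence on the length of the line is not tight. For $a=b$, length $2^{\Omega(b/\log b)}$ is necessary for a linear lower bound, while our construction uses length $2^{2^{\mathrm{poly}(b)}}$.
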